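Claude

*Autonomous unpublished manuscript*

*Article*

# The Optimal Linear Rate for Split Variational Inclusion and Equilibrium Problems with a Gaussian Operator

**Abstract:** We determine how fast a split variational inclusion problem with an equilibrium constraint can be solved when its linear operator is an $m\times n$ Gaussian matrix $A$. Products with $A$ and $A^*$ are counted, while exact projections onto the two solution sets $C$ and $Q$ are free. Suppose that $x^*$ is a fixed solution, that $C$ and $Q-Ax^*$ do not depend on $A$, and that the statistical dimensions of the two tangent cones satisfy $\delta_1+\delta_2\le(1-4\epsilon)m$. Put $\rho=\sqrt{\delta_1/(m-\delta_2)}$. For large $m$ and every $n$, a self-adaptive algorithm reduces the error, with high probability, by the factor $K(\rho+\epsilon)^k$ in $k\le cm$ iterations, where $K$ and $c$ depend only on $\epsilon$. If $\rho>1$ and the two sets are translates of fixed cones, averages of the underlying iteration reduce the residual at a rate arbitrarily close to $1/\rho$, for a number of iterations proportional to $m-\delta_2$. On affine instances, no adaptive randomized algorithm improves either rate while the number of products is $o(\min\{\delta_1,m-\delta_2\})$. The upper bounds hold because convexity prevents errors in the memory term of approximate message passing from being amplified.

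## 1. Introduction

Let $D\subset\mathbb R^n$ be nonempty, closed and convex, and let $\phi:D\times D\to\mathbb R$ be a bifunction. We write $\mathrm{EP}(\phi)$ for the solution set of the *equilibrium problem* of Blum and Oettli [1], that is, the set of $x\in D$ with $\phi(x,y)\ge0$ for every $y\in D$. Given a matrix $A$ and maximal monotone operators $B_1$ on $\mathbb R^n$ and $B_2$ on $\mathbb R^m$, the *split variational inclusion problem* of Moudafi [2] asks for a zero of $B_1$ that $A$ maps to a zero of $B_2$. Tang and Cho [3] imposed both requirements:

$$\text{Find } x\in C:=\mathrm{EP}(\phi)\cap B_1^{-1}(0)\ \text{ with }\ Ax\in Q:=B_2^{-1}(0).\tag{1}$$

Under their assumptions on $\phi$, the sets $C$ and $Q$ are closed and convex, and every pair of nonempty closed convex sets arises in this way. Thus (1) is also a *split feasibility problem* in the sense of Censor and Elfving [4].

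The standard method is Byrne's CQ algorithm [5], whose step size is limited by $\|A\|^{-2}$. López et al. [6] replaced this bound by a quotient of computed residuals, and a rule of that kind is used for (1) in [3]. Such rules aim at speed without prior information, but [3] gives no rate. Its closing experiment recovers a sparse signal from Gaussian measurements. This suggests two questions. For a Gaussian operator, what is the best convergence factor that any method can achieve? Can step sizes computed from the data attain it?

Uniqueness of the solution is well understood in this setting. Let $\delta_1$ and $\delta_2$ be the statistical dimensions of the tangent cones of $C$ at $x^*$ and of $Q$ at $Ax^*$. The phase transition lies at $\delta_1+\delta_2=m$ (see [7–10]).

Less is known about speed. For $Q=\{b\}$, Oymak, Recht and Soltanolkotabi [11] proved that projected gradient descent contracts by about $\sqrt{8\delta_1/m}$, and that it has a rate independent of $n$ when $m>4\delta_1$. Closer to the transition their factor is $1-O(m/n)$. Approximate message passing (AMP) [12,13] adds a memory term to the gradient step. Berthier, Montanari and Nguyen [14] established its state evolution for non-separable Lipschitz maps and bounded its rate for convex projections, for a fixed number of iterations as $m,n\to\infty$ proportionally. Reeves [15] obtained finite-sample bounds for $o(\log n)$ iterations. Li and Wei [16] reached polynomially many iterations for separable maps in sparse and robust regression. Related lower bounds concern first-order methods with a bounded number of steps [17] and matrix–vector algorithms for linear regression [18].

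We count products with $A$ and $A^*$, and call one product of each kind an *iteration*. Projections onto $C$ and $Q$ involve no such products; they are taken to be exact and are not counted. With

$$\rho=\sqrt{\frac{\delta_1}{m-\delta_2}},$$

our results are the following.

1. For translates of fixed cones, a CQ iteration with one memory term has rate $\min\{\rho,1/\rho\}$, up to an arbitrarily small loss, for a number of iterations proportional to $\min\{\delta_1,m-\delta_2\}$. This covers planted solutions when $\rho<1$ and arbitrary apexes when $\rho>1$ (Theorem 1).
2. For arbitrary fixed closed convex sets $C$ and $Q-Ax^*$ with $\delta_1+\delta_2\le(1-4\epsilon)m$ and $m$ large, a self-adaptive algorithm has rate $\rho+\epsilon$ for $cm$ iterations. It needs neither $\|A\|$ nor $\delta_1,\delta_2$, and its constants do not depend on $n$ (Theorem 2).
3. On affine instances, no algorithm using $o(\min\{\delta_1,m-\delta_2\})$ products has a better rate, on either side of the transition (Theorem 3).

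The basic iteration is generalized AMP [13] applied to projections, and $\rho$ is the value that state evolution predicts for cones. What is new is a proof that the prediction survives down to exponentially small errors, its attainment for arbitrary convex sets on both sides of $A$, and its optimality among all adaptive algorithms.

Section 2 contains the Gaussian tools. The algorithms and the three theorems are in Section 3. Section 4 deduces the complexity of problem (1), and Section 5 works out two examples.

## 2. Preliminaries

A random vector or matrix is called *normalized Gaussian* if its entries are independent $N(0,1/m)$ variables. Throughout, $A$ is a normalized Gaussian $m\times n$ matrix, and "fixed" means deterministic. A 1-Lipschitz function of a normalized Gaussian has variance at most $1/m$, and it exceeds its mean by more than $s$ with probability at most $e^{-ms^2/2}$.

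**Definition 1.** The *statistical dimension* of a closed convex cone $K$ is $\delta(K)=\mathbb E\|P_Kg\|^2$, where $g$ is standard Gaussian [9].

Let $C_0\subset\mathbb R^n$ and $Q_0\subset\mathbb R^m$ be fixed closed convex sets containing $0$, with closed conic hulls $K_1$ and $K_2$. We put

$$\delta_i=\delta(K_i),\qquad d_1=\delta_1,\qquad d_2=m-\delta_2,\qquad a_i=d_i/m,\qquad \rho=\sqrt{a_1/a_2},$$

$$f_1(y)=\sup_{u\in C_0}\Big(\langle y,u\rangle-\tfrac12\|u\|^2\Big)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,C_0)^2,\qquad f_2(y)=\tfrac12\operatorname{dist}(y,Q_0)^2 .$$

**Remark 1.** We use three elementary facts.

(1) Each $f_i$ is convex, nonnegative and zero at $0$. The gradients $\nabla f_1=P_{C_0}$ and $\nabla f_2=I-P_{Q_0}$ are nonexpansive. Hence $\|\nabla f_i\|^2\le2f_i$, and $\sqrt{2f_i}$ is 1-Lipschitz.

(2) The sets $C_0/s$ and $Q_0/s$ shrink as $s>0$ grows. So $\sqrt{2f_1(sy)}/s$ is nonincreasing in $s$ and at most $\|P_{K_1}y\|$. Likewise, $\sqrt{2f_2(sy)}/s$ is nondecreasing and lies between $\operatorname{dist}(y,K_2)$ and $\|y\|$.

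(3) If $C_0,Q_0$ are cones and $g$ is normalized Gaussian, then $\mathbb E\,2f_i(g)=a_i$. Hence $a_i-1/m\le(\mathbb E\sqrt{2f_i(g)})^2\le a_i$.

**Lemma 1** (see [7]). *Let $G\in\mathbb R^{p\times l}$, $g\in\mathbb R^p$ and $g'\in\mathbb R^l$ be independent and normalized Gaussian. Let $S\subset\mathbb R^l$ and $S'\subset\mathbb R^p$ be nonempty compact sets of unit vectors, let $\Omega$ be compact, and let $\psi$ be continuous on $\Omega\times S'$. Then*

$$\mathbb E\min_{\theta\in S,\,y\in\Omega}\max_{u\in S'}\big(\langle u,G\theta\rangle+\psi(y,u)\big)\ge\mathbb E\min_{\theta\in S,\,y\in\Omega}\max_{u\in S'}\big(\langle u,g\rangle+\langle\theta,g'\rangle+\psi(y,u)\big).$$

*Moreover, $\mathbb E\max_{\theta\in S}\|G\theta\|\le\mathbb E\|g\|+\mathbb E\max_{\theta\in S}\langle\theta,g'\rangle$.*

The next lemma collects two standard consequences.

**Lemma 2.** (1) *Let $G\in\mathbb R^{p\times T}$ and $g\in\mathbb R^p$ be normalized Gaussian, and let $F$ be 1-Lipschitz. With probability at least $1-2e^{-T}$, we have $|F(G\theta)-\mathbb EF(g)|\le3\sqrt{T/m}$ for all unit vectors $\theta$.*

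(2) *If $a_2-a_1\ge4\epsilon$ and $m\ge4/\epsilon^2$, then, with probability at least $1-2e^{-\epsilon^2m/8}$,*

$$\epsilon\|h\|\le\operatorname{dist}(Ah,K_2)\quad\text{and}\quad\|Ah\|\le2\|h\|\qquad\text{for all }h\in K_1.\tag{2}$$

**Proof.** (1) Write $F(x)=\min_y\max_{\|u\|=1}(\langle u,x-y\rangle+F(y))$. Lemma 1, with $y$ restricted to larger and larger balls, gives $\mathbb E\min_\theta F(G\theta)\ge\mathbb EF(g)-\sqrt{T/m}$. The same holds for $-F$. Now apply concentration with $s=\sqrt{2T/m}$.

(2) The Gaussian width $w$ of the unit vectors of a cone satisfies $w^2\le\delta\le w^2+1$ [9, Proposition 10.2]. Apply Lemma 1 with $\psi=0$ to the unit vectors of $K_1$ and of the polar of $K_2$. Over unit $h\in K_1$, the expected minimum of $\operatorname{dist}(Ah,K_2)$ is at least $\sqrt{a_2}-\sqrt{a_1}-m^{-1/2}\ge3\epsilon/2$. The expected maximum of $\|Ah\|$ is at most $1+\sqrt{a_1}\le2-2\epsilon$. Apply concentration with $s=\epsilon/2$. $\square$

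The following form of Gaussian conditioning goes back to Bolthausen [19]; closely related decompositions appear in [15,20].

**Lemma 3.** *Let $T\le\min\{m,n\}$. Suppose that a procedure, possibly using independent randomness, adaptively computes at most $T$ products $Ah$ and at most $T$ products $A^*z$. On an enlarged probability space there are $T$-dimensional subspaces $\mathcal E\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ containing the queried vectors, and linear maps $X:\mathcal E\to\mathbb R^m$, $Y:\mathcal U\to\mathbb R^n$, $W:\mathcal E\to\mathcal U$, such that*

$$Ah=Xh+Y^*h-Wh\quad(h\in\mathcal E),\qquad A^*z=Yz+X^*z-W^*z\quad(z\in\mathcal U).\tag{3}$$

*In suitable orthonormal bases of $\mathcal E$ and $\mathcal U$, each of the three maps has a normalized Gaussian matrix. If $h$ is queried before any product with $A^*$, then $Ah=Xh$.*

**Proof.** Orthonormalize the queries on each side as they occur, and add further queries at the end. This gives bases $e_1,\dots,e_T$ and $u_1,\dots,u_T$. Write $\prec$ for the order of querying. By induction, given the past, the block of $A$ between the two unqueried orthogonal complements is normalized Gaussian.

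Let $(W_{ij})$ be an independent normalized Gaussian matrix. Set $We_j=\sum_iW_{ij}u_i$ and

$$Xe_j=Ae_j+\sum_{u_i\prec e_j}\big(W_{ij}-\langle u_i,Ae_j\rangle\big)u_i,\qquad Yu_i=A^*u_i+\sum_{e_j\prec u_i}\big(W_{ij}-\langle u_i,Ae_j\rangle\big)e_j.$$

In each vector the known components have been replaced by unused entries of $W$. So each is normalized Gaussian given everything defined before it. Also, $\langle Yu_i,e_j\rangle$ equals $\langle u_i,Ae_j\rangle$ if $u_i\prec e_j$, and equals $W_{ij}$ otherwise. Therefore $Y^*e_j-We_j=Ae_j-Xe_j$. The second identity is symmetric, and the last assertion follows from the definition of $X$. $\square$

## 3. The Main Results

### 3.1. Iterative Algorithms

**Algorithm 1.** Choose $\gamma>0$, $\beta\ge0$ and $x_0\in C$, and set $z_{-1}=0$.

*Iterative Step:* For $k\ge0$, compute

$$z_k=(I-P_Q)(Ax_k+\beta z_{k-1}),\qquad x_{k+1}=P_C(x_k-\gamma A^*z_k).$$

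For $\beta=0$ this is the CQ algorithm. The second algorithm estimates $\gamma$ and $\beta$ by random probes, in the spirit of the Monte Carlo divergence estimates of [21]. Write $R(x)=\operatorname{dist}(Ax,Q)$.

**Algorithm 2.** Choose $\epsilon\in(0,1/4)$, integers $N,M\ge1$ and $x^{(0)}\in C$. Set $t=\epsilon^2/(4+\epsilon^2)$.

*Iterative Step:* Given $x=x^{(J)}$, perform the following cycle.

(a) Put $s=2^MR(x)$. Draw independent normalized Gaussian vectors $\zeta_1\in\mathbb R^n$ and $\zeta_2\in\mathbb R^m$, and compute

$$\hat a_1=\|\zeta_1\|^2-s^{-2}\operatorname{dist}(x+s\zeta_1,C)^2,\qquad \hat a_2=s^{-2}\operatorname{dist}(Ax+s\zeta_2,Q)^2 .$$

(b) Run $N$ steps of Algorithm 1 from $x$ with $\gamma=1/\hat a_2$ and $\beta=\hat a_1/\hat a_2$. Let $y$ be whichever of $x$ and $x_N$ has the smaller value of $R$. If $\hat a_2=0$, take $y=x$.

(c) Set $x^{(J+1)}=(1-t)y+tP_C\big(y-\epsilon^{-2}A^*(I-P_Q)Ay\big)$.

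*Stop Criterion:* Terminate when $R(x^{(J)})=0$, and regard the sequence as constant afterwards.

Apart from the initial product $Ax^{(0)}$, each cycle costs $N+1$ iterations.

### 3.2. Convergence Analysis for Algorithm 1

The next lemma is the key estimate. It involves $L$ only through the values of $f\circ L$, and not through $\|L\|$.

**Lemma 4.** *Let $f$ be $f_1$ or $f_2$, and let $L$ be a linear map from a Euclidean space into its domain. Suppose that $a\ge0$, $\sigma>0$ and*

$$\big|2f(L\theta')-a\|\theta'\|^2\big|\le\sigma\qquad\text{whenever }\|\theta'\|\le\Lambda.$$

*Let $\bar a\ge a$ be positive and let $p=\nabla f(L\theta+\eta)$. Put $r=\sqrt{(\|\eta\|^2+2\sigma)/\bar a}$. If $\|\theta\|+r\le\Lambda$, then*

$$\|p\|\le\sqrt{\bar a}\,\|\theta\|+\|\eta\|+\sqrt\sigma,\qquad\|L^*p-a\theta\|\le\sqrt{\bar a}\,\big(\|\eta\|+\sqrt{2\sigma}\big).$$

**Proof.** The first bound follows from $\|p\|\le\|\nabla f(L\theta)\|+\|\eta\|$ and Remark 1(1).

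For the second, let $y=L\theta+\eta$ and $\|\Delta\|=r$. Convexity and smoothness give

$$f(L(\theta+\Delta))\ge f(y)+\langle p,L\Delta-\eta\rangle,\qquad f(L\theta)\le f(y)-\langle p,\eta\rangle+\tfrac12\|\eta\|^2 .$$

Subtracting and using the hypothesis, we obtain

$$\langle L^*p-a\theta,\Delta\rangle\le\tfrac a2r^2+\sigma+\tfrac12\|\eta\|^2\le\bar ar^2 .$$

Maximizing over $\Delta$ gives $\|L^*p-a\theta\|\le\bar ar$, which implies the claim. $\square$

We now rewrite Algorithm 1. Let $C=x^\circ+C_0$ and $Q=Ax^\circ+v+Q_0$, and put $h_k=x_k-x^\circ$. Let $\gamma=1/\alpha_2$ and $\beta=\alpha_1/\alpha_2$. Then

$$z_k=\nabla f_2(Ah_k+\beta z_{k-1}-v),\qquad h_{k+1}=\nabla f_1(h_k-\gamma A^*z_k).$$

We regard the $h_k$ and $z_k$ as the queries in Lemma 3. By (3),

$$z_k=\nabla f_2(Xh_k+\xi_k),\qquad h_{k+1}=\nabla f_1\big(Y(-\gamma z_k)+\eta_k\big),\tag{4}$$

where $\xi_0=Ah_0-Xh_0-v$ and

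$$\eta_k=-\gamma(X^*z_k-\alpha_2h_k)+\gamma W^*z_k,\qquad \xi_{k+1}=\big(Y^*h_{k+1}-\alpha_1(-\gamma z_k)\big)-Wh_{k+1}-v.\tag{5}$$

The leading terms in (5) are exactly those that Lemma 4 controls. Ignoring $\sigma$, $W$ and $v$, it gives $\|\xi_{k+1}\|\le\sqrt{\alpha_1/\alpha_2}\,\|\xi_k\|$. So the deviation from a Gaussian input shrinks as fast as the error itself. We use the abbreviations

$$H_k=\sqrt{\alpha_2}\|h_k\|,\qquad Z_k=\|z_k\|,\qquad S_k=\|\xi_k\|,\qquad S'_k=\sqrt{\alpha_2}\|\eta_k\|.$$

**Theorem 1.** *Let $K_1,K_2$ be fixed closed convex cones with $d_1,d_2>0$. Let $C=x^\circ+K_1$ and $Q=Ax^\circ+v+K_2$, where $x^\circ$ and $x_0\in C$ are fixed and $v$ is a measurable function of $Ax^\circ$. Let $0<\lambda\le1/4$ and $T=\lfloor\lambda^8\min\{d_1,d_2\}\rfloor$. Run Algorithm 1 with $\gamma=1/a_2$ and $\beta=\rho^2$. With probability at least $1-6e^{-T}$, the following hold for all $0\le k\le T-2$.*

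(1) *If $\rho\le1$ and $v=0$, then*

$$\|x_k-x^\circ\|\le(\rho+212\lambda)^k\|x_0-x^\circ\|.$$

(2) *If $\rho\ge1$, then $\bar x_k=\sum_{j=0}^k\beta^{-j}x_j\big/\sum_{j=0}^k\beta^{-j}$ lies in $C$, and*

$$\operatorname{dist}(A\bar x_k,Q)\le2\big(\rho^{-1}+212\lambda\big)^k\Big(\|x_0-x^\circ\|+\frac{(k+1)\|v\|}{\lambda}\Big).$$

The choice $v=y^\circ-Ax^\circ$ gives a fixed set $Q=y^\circ+K_2$, so part (2) needs no planted solution.

**Proof.** We may assume $T\ge2$. Apply Lemma 3 with $x^\circ$ and $h_0$ as the first queries, so that $\xi_0=-v$. Here $\alpha_i=a_i$. Put $\tau=4\sqrt{T/m}$, and note that $\tau\le4\lambda^4\sqrt{a_i}$ for $i=1,2$.

Write $L_1=Y$ and $L_2=X$. By Lemma 2(1) and Remark 1(3), with probability at least $1-6e^{-T}$ we have $\|W\|\le\tau$ and

$$\big|\sqrt{2f_i(L_i\theta)}-\sqrt{a_i}\|\theta\|\big|\le\tau\|\theta\|\qquad\text{for all }\theta\text{ and }i=1,2.$$

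Hence $|2f_i(L_i\theta)-a_i\|\theta\|^2|\le12\lambda^4a_i\|\theta\|^2$.

Given $\theta$ and $\eta$, let $\Sigma=\sqrt{a_i}\|\theta\|+\|\eta\|$. Apply Lemma 4 with $\bar a=a=a_i$, $\Lambda=2\Sigma/\sqrt{a_i}$ and $\sigma=48\lambda^4\Sigma^2$; the case $\Sigma=0$ is trivial. Its condition holds because $\|\theta\|+r\le(\tfrac12+\sqrt{24}\lambda^2)\Lambda$. We get

$$\|p\|\le(1+10\lambda^2)\Sigma,\qquad\|L_i^*p-a_i\theta\|\le\sqrt{a_i}\big(\|\eta\|+10\lambda^2\Sigma\big).$$

Inserting this into (4) and (5) gives

$$Z_k\le(1+10\lambda^2)(H_k+S_k),\qquad S'_k\le S_k+11\lambda^2(H_k+S_k),$$

$$H_{k+1}\le(1+10\lambda^2)(\rho Z_k+S'_k),\qquad S_{k+1}\le\rho\big(S'_k+11\lambda^2(\rho Z_k+S'_k)\big)+\|v\|.$$

Let $V_k=S_k+\lambda H_k$ and $V'_k=S'_k+\lambda Z_k$. Since $\lambda\le1/4$, the first line gives $V'_k\le(1+14\lambda)V_k$. The second gives $V_{k+1}\le(\rho+11\lambda(1+\rho)^2)V'_k+\|v\|$. Therefore

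$$V_{k+1}\le qV_k+\|v\|,\qquad q=\rho+53\lambda(1+\rho)^2,\qquad V_0=\lambda H_0+\|v\|.$$

If $\rho\le1$ and $v=0$, then $q\le\rho+212\lambda$ and $\lambda H_k\le V_k\le\lambda q^kH_0$. This proves (1).

Now let $\rho\ge1$. Then $q/\beta\le\rho^{-1}+212\lambda$ and

$$Z_k\le\frac{2V_k}{\lambda}\le2q^k\Big(\|h_0\|+\frac{(k+1)\|v\|}{\lambda}\Big).$$

Each point $Ax_j+\beta z_{j-1}-z_j$ belongs to $Q$. Average these points with weights proportional to $\beta^{-j}$. The terms in $z$ telescope, which leaves

$$A\bar x_k-\beta^{-k}z_k\Big/\sum_{j=0}^k\beta^{-j}\in Q.$$

So $\operatorname{dist}(A\bar x_k,Q)\le\beta^{-k}Z_k$, and (2) follows. $\square$

### 3.3. Convergence Analysis for Algorithm 2

A general convex set has different effective dimensions at different scales. These dimensions are monotone and bounded, so they are nearly constant around all but boundedly many scales. Step (c) carries the algorithm through the exceptional ones.

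**Theorem 2.** *For every $\epsilon\in(0,1/4)$ there are positive constants $N,M,K,m_0,c$, depending only on $\epsilon$, with the following property. Let $m\ge m_0$, let $n$ be arbitrary, and let $C=x^*+C_0$ and $Q=Ax^*+Q_0$, where $x^*$ and $x^{(0)}\in C$ are fixed. Suppose that*

$$\delta_1+\delta_2\le(1-4\epsilon)m.$$

*Then, with probability at least $1-e^{-cm}$, the point $x^*$ is the only solution of (1), the sequence of Algorithm 2 converges to it, and*

$$\|x^{(J)}-x^*\|\le K(\rho+\epsilon)^k\|x^{(0)}-x^*\|\qquad\text{whenever }k=J(N+1)\le cm.$$

**Proof.** The hypothesis gives $a_2-a_1\ge4\epsilon$ and $\rho\le1-2\epsilon$. Below, $K_\epsilon$ denotes constants that depend on $\epsilon$ but not on $N$ or $M$. We choose $N$ first, then $M$, and then $m_0$ and $c$.

**Step 1. Every cycle makes progress.** Work on the event (2). For $x=x^*+h\in C$ it gives

$$\epsilon\|h\|\le R(x)\le\|Ah\|\le2\|h\|.\tag{6}$$

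In particular, the solution is unique.

In step (c), write $y=x^*+h$, $r=(I-P_{Q_0})Ah$ and $p=P_{C_0}(h-\epsilon^{-2}A^*r)$. Since $0\in C_0$, we have $\langle r,Ap\rangle\le\epsilon^2(\|h\|\|p\|-\|p\|^2)$. Also $(1-t)P_{Q_0}Ah\in Q_0$ and $4t=\epsilon^2(1-t)$. Hence

$$\begin{aligned}R(x^{(J+1)})^2&\le\|(1-t)r+tAp\|^2\\&\le(1-t)^2\|r\|^2+\epsilon^2t(1-t)\big(2\|h\|\|p\|-\|p\|^2\big)\\&\le(1-t)^2\|r\|^2+\epsilon^2t(1-t)\|h\|^2\le(1-t)\|r\|^2 .\end{aligned}$$

So each cycle multiplies $R$ by at most $\sqrt{1-t}$, and $x^{(J)}\to x^*$. Say that a cycle has *level* $j$ if it starts with $2^j\le R<2^{j+1}$. At most $\lceil2/t\rceil$ cycles have any given level.

**Step 2. Few levels are exceptional.** For normalized Gaussian $g$, put $w_i(s)=s^{-1}\mathbb E\sqrt{2f_i(sg)}$. By Remark 1, each $w_i$ is monotone with values in $[0,1]$, and

$$w_1^2\le a_1,\qquad w_2^2\ge a_2-1/m.$$

Call $j$ *flat* if $|w_i(2^{j+M+1})-w_i(2^{j-M})|\le2^{-M}$ for $i=1,2$. For each $i$, these differences sum to at most $2M+1$ over $j\in\mathbb Z$. So at most $(2M+1)2^{M+1}$ levels are not flat. By Step 1, at most

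$$J_0=(2M+1)2^{M+1}\lceil2/t\rceil$$

cycles have a level that is not flat.

**Step 3. The good event.** Put $T=\lfloor4^{-M-2}m\rfloor$ and $\tau=4\sqrt{T/m}\le2^{-M}$. We may assume $n\ge T$, by appending independent columns to $A$ and zero coordinates to $C$. This changes neither the iterates nor $\delta_1$. Apply Lemma 3 to the cycles completed within $T-1$ iterations, in coordinates centered at $x^*$. Write $L_1=Y$, $L_2=X$ and $D_0=\|x^{(0)}-x^*\|$; we may assume $D_0>0$.

Besides (2), we require the following.

- $\|W\|\le\tau$ and $\|X\|\le2$.
- For $i=1,2$, every power of two $s\in[2^{-M-1}\epsilon^TD_0,\,2^{M+2}D_0]$ and every $\theta$ of norm $s$, we have $|s^{-1}\sqrt{2f_i(L_i\theta)}-w_i(s)|\le\tau$.
- In each of these cycles, with $x=x^*+h$ and $s$ as in step (a), we have $|s^{-1}\sqrt{2f_i(s\zeta_i)}-w_i(s)|\le\tau$ and $|\langle\zeta_1,h\rangle|\le\tau\|h\|$.

The first two follow from Lemma 2(1). The third follows from concentration, conditionally on the past. The total failure probability is at most $K_\epsilon(T+M)e^{-T}+2e^{-\epsilon^2m/8}$. This is at most $e^{-cm}$ for suitable $c$ and $m_0$, and we also arrange that $cm\le T-1$.

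If $R$ ever falls to $\epsilon^TD_0$, then (6) gives the asserted bound from that point on. So consider a cycle with $\epsilon^TD_0<R\le2D_0$.

**Step 4. At a flat level the sets behave like cones.** Suppose that the cycle has a flat level. Rescale so that $1\le R(x)<2$. The probes satisfy

$$\hat a_1=s^{-2}\big(2f_1(h+s\zeta_1)-2s\langle\zeta_1,h\rangle-\|h\|^2\big),\qquad\hat a_2=2s^{-2}f_2(Ah+s\zeta_2).$$

By (6), $\|h\|$ and $\|Ah\|$ are at most $2^{1-M}s/\epsilon$. Therefore

$$|\hat a_i-w_i(s)^2|\le K_\epsilon2^{-M}.$$

Put $\bar\rho=\rho+\epsilon/2$. We have $\bar\rho^2a_2\ge a_1+\epsilon^3$, and $\hat a_1\ge0$ because $x\in C$. So for large $M$,

$$3\epsilon\le\hat a_2\le2,\qquad0\le\hat a_1\le\bar\rho^2\hat a_2.\tag{7}$$

The ratio $\sqrt{2f_i(L_i\theta)}/\|\theta\|$ is monotone along rays. For $2^{-M}\le\|\theta\|\le2^{M+1}$ it lies between its values at the two end radii, and hence within $2^{1-M}$ of $w_i(s)$. For smaller $\theta$, convexity gives $2f_i(L_i\theta)\le4^{1-M}$. Thus, for every $1\le\Lambda\le2^M$,

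$$\big|2f_i(L_i\theta)-\hat a_i\|\theta\|^2\big|\le\sigma:=K_\epsilon\Lambda^22^{-M}\qquad\text{whenever }\|\theta\|\le\Lambda.\tag{8}$$

**Step 5. A cycle at a flat level has rate $\rho+\epsilon$.** Use (4) and (5) in step (b), with $v=0$ and $\alpha_i=\hat a_i$. Initially $\|h_0\|\le2/\epsilon$ and $S_0\le\|Ah_0\|+\|Xh_0\|\le8/\epsilon$. So $H_0+S_0\le12/\epsilon$.

We apply Lemma 4 with $\bar a=\hat a_2$ for $f_2$ and $\bar a=\bar\rho^2\hat a_2$ for $f_1$. By (7), both numbers are bounded above and below in terms of $\epsilon$. Hence we can choose $\Lambda=\Lambda(\epsilon,N)$ so that both applications are valid whenever $\sigma\le1$ and

$$H_k+S_k\le24(N+1)/\epsilon.\tag{9}$$

Under (9) they give

$$Z_k\le H_k+S_k+\sqrt\sigma,\qquad S'_k\le S_k+\sqrt{2\sigma}+K_\epsilon\tau Z_k,$$

$$H_{k+1}\le\bar\rho Z_k+S'_k+\sqrt{2\sigma},\qquad S_{k+1}\le\bar\rho S'_k+2\sqrt\sigma+K_\epsilon\tau H_{k+1}.$$

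Since $\bar\rho\le1$, this yields

$$S_{k+1}\le\bar\rho S_k+\omega,\qquad H_{k+1}\le\bar\rho H_k+2S_k+\omega,$$

where $\omega=K_\epsilon N(\sqrt\sigma+\tau)$. For fixed $\epsilon$ and $N$, choose $M$ so large that $\Lambda\le2^M$, $\sigma\le1$ and $2N^2\omega\le(\epsilon/2)^N$. Induction shows that, for $k\le N$, condition (9) holds and

$$S_k\le\bar\rho^kS_0+k\omega,\qquad H_k\le\bar\rho^kH_0+2k\bar\rho^{k-1}S_0+k^2\omega.$$

As $\bar\rho\ge\epsilon/2$, we conclude from (6) that $R(x_N)\le K_\epsilon N\bar\rho^N$.

Now $(\rho+\epsilon)/\bar\rho\ge1+\epsilon/2$. If $N$ was chosen with $K_\epsilon N\le\epsilon(1+\epsilon/2)^N$, then

$$R(x_N)\le(\rho+\epsilon)^{N+1}\le(\rho+\epsilon)^{N+1}R(x).$$

**Step 6. Conclusion.** All but $J_0$ cycles multiply $R$ by at most $(\rho+\epsilon)^{N+1}$, and none increases it. Together with (6), this proves the theorem with $K=2\epsilon^{-1-(N+1)J_0}$. $\square$

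**Remark 2.** The step size of [3,6] cannot have a rate independent of $n$ in this model. Take $\phi=0$ on $C$ and normal cone operators, and let $r=(I-P_Q)Ax$. From a point $x\in C$, a step of Algorithm 1 of [3] moves by at most $2\|r\|^2/\|A^*r\|$. With high probability, $\|A^*r\|\ge(\sqrt{n/m}-2)\|r\|$ for all $r$. By (6), for $n>4m$ the step then removes at most a fraction $4/(\sqrt{n/m}-2)$ of the error. This fraction tends to zero as $n/m\to\infty$.

### 3.4. Optimality of the Rates

**Theorem 3.** *Let $K_1$ be a subspace of dimension $d_1$, and let $K_2$ be a subspace of codimension $d_2$. Let $k\ge0$ satisfy*

$$d_0:=\min\{d_1,d_2\}-2k-3\ge k+1,$$

*and put $\Gamma=\max\{d_1,d_2\}/d_0$. Consider any randomized algorithm that knows $C=K_1$ and $Q$. Suppose that it adaptively computes at most $k$ products with $A$ and at most $k$ with $A^*$, in any order, and returns $\hat x\in C$.*

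(1) *Let $d_1\le d_2$ and $Q=Ax^*+K_2$, where $x^*$ is a standard Gaussian vector in $K_1$, independent of $A$. Then*

$$\mathbb E\big[d_1\|\hat x-x^*\|^{-2}\big]\le3(k+1)\Gamma^{k+1}.$$

(2) *Let $d_1\ge d_2$ and $Q=v+K_2$, where $v$ is a fixed unit vector orthogonal to $K_2$. Then*

$$\mathbb E\big[\operatorname{dist}(A\hat x,Q)^{-2}\big]\le(k+2)\Gamma^{k+1}.$$

By Markov's inequality, the error is unlikely to be much smaller than $\Gamma^{-(k+1)/2}/\sqrt{k+1}$. When $k=o(\min\{d_1,d_2\})$, we have $\Gamma^{-1/2}=(1-o(1))\min\{\rho,1/\rho\}$.

**Proof.** Let $G$ be the block of $\sqrt mA$ from $K_1$ to $K_2^\perp$. It is a standard Gaussian $d_2\times d_1$ matrix. Reveal the other blocks, which are independent of $G$, and fix the random seed of the algorithm. Call a product with $G$ a *forward query* and a product with $G^*$ an *adjoint query*. We treat $\hat x$ as one more forward query. We may assume that exactly $k+1$ forward and $k$ adjoint queries are made, and that each gives new information.

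(1) Knowing $Q$ amounts to knowing $Gx^*$. Let $\mathcal X$ and $\mathcal Y$ be spaces of dimensions $p\le p'$, and let $0\ne r\in\mathcal Y$. Let $\nu_r$ be the law of an independent standard Gaussian pair $h\in\mathcal X$, $G':\mathcal X\to\mathcal Y$, conditioned on $G'h=r$. Explicitly, $h$ has density proportional to

$$\|h\|^{-p'}\exp\Big(-\frac{\|h\|^2}2-\frac{\|r\|^2}{2\|h\|^2}\Big),$$

and, given $h$, the restriction of $G'$ to $h^\perp$ is standard Gaussian. This law is weakly continuous in $r$.

By revealing extra information, we maintain subspaces $\mathcal X\subset K_1$ and $\mathcal Y\subset K_2^\perp$ with the following properties:

- $G\mathcal X\subset\mathcal Y$.
- The algorithm knows $G$ on $\mathcal X^\perp$, $G^*$ on $\mathcal Y^\perp$, and $P_{\mathcal X^\perp}x^*$.
- Given the history, the pair $(h,G|_{\mathcal X})$ with $h=P_{\mathcal X}x^*$ has law $\nu_r$, where $r=Gh$ is known.

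A forward query may be taken to be a unit vector $e\in\mathcal X$. We reveal $Ge$ and $\langle e,h\rangle$, and replace $\mathcal X$ by $\mathcal X\cap e^\perp$. An adjoint query may be taken to be a unit vector $u\in\mathcal Y$. We reveal $P_{\mathcal X}G^*u$, treat its direction as a free forward query, and replace $\mathcal Y$ by $\mathcal Y\cap u^\perp$.

For an unconditioned Gaussian pair and a fixed query, the remaining pair is standard Gaussian and independent of what is revealed. The new vector $r$ is the old one minus a revealed vector. Conditioning on $r$ therefore shows that the third property is preserved for almost every $r$. By continuity it is preserved for every $r\ne0$, and so also for queries chosen using $r$.

Put $\varkappa=\|h\|^2$. In the next computations, expectations are conditional on the history. Before each query, $p-3\ge d_0$.

For a forward query, the direction of $h$ is uniform and independent of $\varkappa$. Hence the new value $\varkappa_+$ satisfies

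$$\mathbb E\varkappa_+^{-1}=\Big(1+\frac1{p-3}\Big)\mathbb E\varkappa^{-1}.$$

For an adjoint query, $P_{\mathcal X}G^*u=b\,h/\|h\|+g$, where $b^2\le\|r\|^2/\varkappa$ and $g$ is standard Gaussian in $\mathcal X\cap h^\perp$. So $\varkappa_+^{-1}=\varkappa^{-1}(1+b^2/\|g\|^2)$.

The density of $\varkappa$ is proportional to $\varkappa^{(p-p')/2-1}e^{-\varkappa/2-\|r\|^2/(2\varkappa)}$. Its derivative integrates to zero, which gives

$$\mathbb E\big[\|r\|^2\varkappa^{-2}\big]=(p'-p+2)\,\mathbb E\varkappa^{-1}+1.$$

Since $\mathbb E\|g\|^{-2}=1/(p-3)$, we obtain

$$\mathbb E\varkappa_+^{-1}\le\frac{p'-1}{p-3}\,\mathbb E\varkappa^{-1}+\frac1{p-3}\le\Gamma\,\mathbb E\varkappa^{-1}+\frac1{d_0}.$$

Let $i$ and $j$ count the adjoint and forward queries made so far. The quantity $\Gamma^{-i}(1+1/d_0)^{-j}\varkappa^{-1}$ starts with mean $1/(d_1-2)\le1/d_0$. Its mean does not increase at a forward query, and increases by at most $1/d_0$ at an adjoint query. At the end $\hat x\in\mathcal X^\perp$, so $\|\hat x-x^*\|^2\ge\varkappa$. Thus

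$$\mathbb E\|\hat x-x^*\|^{-2}\le\Big(1+\frac1{d_0}\Big)^{k+1}\Gamma^k\,\frac{k+1}{d_0}.$$

This implies (1), because $k+1\le d_0$ and $d_1\le\Gamma d_0$.

(2) Let $\mathcal V$ and $\mathcal U$ be the spans of the forward and adjoint queries. We add free adjoint queries so that $v\in\mathcal U$ and $G\mathcal V\subset\mathcal U$. We maintain a vector $u\in\mathcal U$ with

$$\langle u,v\rangle=1,\qquad w:=G^*u\perp\mathcal V.$$

Initially $u=v$, so $\mathbb E\|w\|^2=d_1$. Adjoint queries leave $u$ unchanged.

For a unit forward query $e\perp\mathcal V$, the vector $g=P_{\mathcal U^\perp}Ge$ is standard Gaussian in a space of dimension at least $d_2-2k-1$. So $\mathbb E\|g\|^{-2}\le1/d_0$. The free query gives

$$G^*g/\|g\|=\|g\|e+g',$$

where $g'$ is standard Gaussian in $(\mathcal V+\mathbb Re)^\perp$ and independent of $g$. Put $b=\langle w,e\rangle$ and $u_+=u-bg/\|g\|^2$. Then $\langle u_+,v\rangle=1$, and

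$$w_+=w-be-bg'/\|g\|$$

is orthogonal to $\mathcal V+\mathbb Re$. Conditionally on the history,

$$\mathbb E\|w_+\|^2\le\|w\|^2-b^2+\Gamma b^2\le\Gamma\|w\|^2,\qquad\mathbb E\|u_+\|^2\le\|u\|^2+\|w\|^2/d_0 .$$

After $k+1$ forward queries, $\mathbb E\|u\|^2\le\sum_{j=0}^{k+1}\Gamma^j$. Finally $u\perp G\hat x$, so

$$\operatorname{dist}(A\hat x,Q)=\|m^{-1/2}G\hat x-v\|\ge1/\|u\|.$$

This proves (2). $\square$

## 4. Application to Split Variational Inclusion and Equilibrium Problems

Let $\phi$ satisfy conditions (A1)–(A4) of [3]. Let $B_1$ and $B$ be fixed maximal monotone operators with $0\in B(0)$. Fix $x^*\in\mathrm{EP}(\phi)\cap B_1^{-1}(0)$, and put $B_2(y)=B(y-Ax^*)$. We call (1) with these data a *planted problem*. It has the form required in Theorem 2, with $Q_0=B^{-1}(0)$.

**Corollary 1.** *Let $d_1\le n$ and $d_2\le m$ be integers with $d_i/m\to\alpha_i$ as $m\to\infty$, where $0<\alpha_1<\alpha_2$. Let $\vartheta_m\to0$ with $\log(1/\vartheta_m)=o(m)$. Consider all planted problems with $\delta_1\le d_1$ and $\delta_2\le m-d_2$, together with a fixed starting point $x^{(0)}\in C$. Let $k_m$ be the least number of iterations with which some algorithm achieves*

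$$\|\hat x-x^*\|\le\vartheta_m\|x^{(0)}-x^*\|$$

*with probability at least $1/2$ on each such problem. Then*

$$k_m=\big(2+o(1)\big)\,\frac{\log(1/\vartheta_m)}{\log(\alpha_2/\alpha_1)} .$$

**Proof.** For the upper bound, apply Theorem 2 with fixed small $\epsilon$. The required number of iterations is $o(m)$, so it is eventually below $cm$. Then let $\epsilon\to0$.

The instances of Theorem 3(1) are planted problems, with $\phi=0$ and normal cone operators. Take $x^{(0)}=0$. Since $\|x^*\|\le2\sqrt{d_1}$ with probability $1-o(1)$, the success probability is at most $12(k+1)\Gamma^{k+1}\vartheta_m^2+o(1)$. For $k=o(m)$ we have $\Gamma\to\alpha_2/\alpha_1$. So this probability tends to zero if $k$ is at most a fixed fraction, smaller than one, of the stated value. $\square$

Only closedness and convexity of the two solution sets were used. The same conclusion therefore holds for the split convex optimization problems with pseudo-contractive fixed point constraints considered in [3], when the pseudo-contraction is continuous.

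## 5. Examples

**Example 1** (compressed sensing with gross errors). Let $b=Ax^*+e^*$, where $x^*$ and $e^*$ are fixed and have $s_1\ge1$ and $s_2\ge1$ nonzero entries. Take

$$C=\{x:\|x\|_1\le\|x^*\|_1\},\qquad Q=\{y:\|b-y\|_1\le\|e^*\|_1\}.$$

Then $\delta_1\le2s_1\log(en/s_1)$ and $\delta_2\le2s_2\log(em/s_2)$ (see [8,10]). Suppose that the sum of these bounds is at most $(1-4\epsilon)m$. For large $m$ and up to $cm$ iterations, Algorithm 2 has rate at most

$$\sqrt{\frac{2s_1\log(en/s_1)}{m-2s_2\log(em/s_2)}}+\epsilon .$$

For $e^*=0$ we recover the noiseless model of [3], with $\delta_2=0$. The rate is then $\sqrt{\delta_1/m}+\epsilon$ whenever $\delta_1\le(1-4\epsilon)m$. This includes the range $\delta_1<m<4\delta_1$, away from the threshold, where the bound of [11] depends on $n$.

**Example 2** (random linear inequalities). Take $C=\mathbb R^n$ and $Q=\{y:y_i\ge1\text{ for all }i\}$. Then $d_1=n$, $d_2=m/2$ and $\rho^2=2n/m$. Let $m/n\to\alpha\in(0,2)$, which is the range below Cover's threshold [22]. Apply Theorem 1(2) with $x_0=x^\circ=0$, and let $\lambda\to0$ slowly. With probability tending to one, $\operatorname{dist}(A\bar x_k,Q)<1$ after

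$$k=(1+o(1))\frac{\log m}{\log(2/\alpha)}$$

iterations. At that point all $m$ coordinates of $A\bar x_k$ are positive.

## 6. Conclusions

For planted Gaussian problems at a fixed relative distance from the phase transition, the best worst-case factor per iteration is $\sqrt{\delta_1/(m-\delta_2)}$. Step sizes computed from the data attain it, up to an arbitrarily small loss, for arbitrary closed convex solution sets. For translated cones on the other side of the transition, the best factor is its reciprocal.

The sharp rates are proved for a number of iterations linear in the relevant dimension, which suffices for exponentially small errors. After that, Theorem 2 still gives convergence, at the slower rate of its first step. Our constants are large, and we make no numerical claims. The proofs use Gaussian entries, exact projections onto the solution sets, and independence of the shape of $Q$ from $A$. They do not bound the number of resolvent evaluations needed to compute those projections.
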